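# An inertial extragradient algorithm with a self-adjusting anchor for pseudomonotone equilibrium problems in Hadamard and Wasserstein spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeghad and Daili proved that an inertial subgradient extragradient algorithm converges strongly to the minimum-norm solution of a pseudomonotone equilibrium problem in a Hilbert space, for bifunctions that are of Lipschitz type and weakly upper semicontinuous in the first variable. We obtain the corresponding conclusion, without weak continuity, in a class of metric spaces that contains all Hadamard spaces and the Wasserstein space $\mathcal P_2(\mathbb R^n)$. The bifunction must be pseudomonotone, of Lipschitz type on bounded sets, and convex and lower semicontinuous in the second variable. In the Wasserstein case convexity refers to generalized geodesics. In the first variable we need only upper semicontinuity at the diagonal, for the metric topology. The algorithm keeps the two proximal steps and the step size rule of Zeghad and Daili and allows summable inertial terms. Its anchoring parameter is computed from a running lower bound for the distance between the anchor and the solution set. These bounds stay bounded exactly when a solution exists, and then the iterates converge in the metric to the solution nearest to the anchor.

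*Keywords:* Equilibrium problem, pseudomonotone bifunction, extragradient method, strong convergence, Hadamard space, Wasserstein space.

*AMS Subject Classification 2020:* 90C33, 47J25, 49Q22, 53C23, 65K15.

## 1 Introduction

Let $\mathscr S$ be a nonempty closed convex set and let $B$ be a real bifunction. The equilibrium problem [7] is to

$$\text{find } v\in\mathscr S \text{ such that } B(v,t)\ge 0\quad\text{for all } t\in\mathscr S. \tag{1}$$

Its solution set is denoted by $EQ(B,\mathscr S)$. Convex minimization, variational inequalities and Nash equilibria are special cases. In linear spaces, the extragradient method for (1) was studied in [24]. The subgradient extragradient method [8, 12] replaces $\mathscr S$ by a half-space in the second step, and inertial versions with adaptive steps appear in [22, 23].

In a real Hilbert space $\mathscr H$, Zeghad and Daili [25] considered the scheme

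$$\begin{cases} s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big),\\[2pt] t_m=\arg\min_{t\in\mathscr S}\big\{\rho_mB(s_m,t)+\tfrac12\|t-s_m\|^2\big\},\\[2pt] v_{m+1}=\arg\min_{t\in\mathscr T_m}\big\{\mu\rho_mB(t_m,t)+\tfrac12\|t-s_m\|^2\big\}.\end{cases}\tag{2}$$

Here $\mathscr T_m\supset\mathscr S$ is a half-space, the steps $\rho_m$ are adaptive, $\delta_m\to0$, $\sum\delta_m=\infty$ and $\gamma_m\|v_m-v_{m-1}\|=o(\delta_m)$. Their Theorem 1 states that $v_m$ converges in norm to the minimum-norm solution. It assumes that a solution exists, that $B$ is pseudomonotone and globally of Lipschitz type, that $B(v,\cdot)$ is convex and subdifferentiable, and that

$$v_m\rightharpoonup v\quad\Longrightarrow\quad\limsup_{m\to\infty}B(v_m,t)\le B(v,t)\quad\text{for all }t\in\mathscr S. \tag{W}$$

Condition (W) serves to show that weak cluster points of approximate solutions are solutions. The extragradient methods of Khatibzadeh and Mohebbi [16] and of Iusem and Mohebbi [15] in Hadamard spaces follow the same plan, with $\Delta$-convergence in place of weak convergence. Després and Pischke [10] recently weakened the continuity assumptions for proximal methods in Hadamard spaces. They treat strongly quasiconvex bifunctions, for which the solution is unique. In Wasserstein spaces, Naldi and Savaré [19] introduced a weak topology and proved weak convergence of the proximal point method for minimization. We know of no counterpart of [25, Theorem 1] in those spaces.

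This paper improves [25, Theorem 1] in the following ways.

1. The Hilbert space is replaced by any *admissible space* (Definition 2). These include all Hadamard spaces, which have nonpositive curvature, and $\mathcal P_2(\mathbb R^n)$, which has nonnegative curvature.
2. No weak topology occurs in the hypotheses. Condition (W) is replaced by $\limsup_{v\to q}B(v,q)\le0$, with convergence in the metric. Approximate solutions may then converge weakly to a point that is not a solution (Example 2).
3. The Lipschitz-type condition is needed only on bounded sets.
4. Solvability of (1) is characterized by boundedness from above of a scalar sequence that the algorithm computes.

The price is that $\delta_m$ is computed rather than prescribed, the iteration starts at the anchor, and the inertial terms are summable. We make no claim about (2) with a prescribed sequence $\delta_m$.

Forcing strong convergence by lower bounds for the distance to the solution set is an idea of Haugazeau; see [3]. Adaptive anchoring parameters for nonexpansive maps appear in [11]. Methods that retain all earlier cuts [9, 21] work with nested sets, but their subproblems grow with the iteration count. Our algorithm stores a fixed number of points and scalars. The main new ingredient of the proof is the convergence criterion in Lemma 9, which takes the place of weak compactness.

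Section 2 describes the spaces. Section 3 presents the algorithm and proves its convergence. Section 4 treats variational inequalities and nonatomic games, Section 5 gives examples, and Section 6 concludes.

## 2 Basic definitions and lemmas

Let $(X,d)$ be a complete metric space. A *geodesic* is a map $\chi:[0,1]\to X$ with $d(\chi(\tau),\chi(\tau'))=|\tau-\tau'|\,d(\chi(0),\chi(1))$. For a curve $\chi$ and a point $s$, consider the inequality

$$d(s,\chi(\tau))^2\le(1-\tau)d(s,\chi(0))^2+\tau d(s,\chi(1))^2-\tau(1-\tau)d(\chi(0),\chi(1))^2,\quad \tau\in[0,1].\tag{3}$$

Fix a family of curves $[0,1]\to X$, called *admissible*, and a point $u\in X$, called the *anchor*.

**Definition 1.** A set is *convex* if it contains every admissible curve whose endpoints it contains. A real function $h$ on a convex set is *convex* if $h(\chi(\tau))\le(1-\tau)h(\chi(0))+\tau h(\chi(1))$ for all admissible curves $\chi$ in that set.

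**Definition 2.** The space $X$, with its curves and anchor, is *admissible* if the following hold.

- **(G1)** Any two points are joined by a geodesic, and all geodesics are admissible. For all $s,x,y\in X$, some admissible curve from $x$ to $y$ satisfies (3).
- **(G2)** Every admissible curve satisfies (3) with $s=u$. There is only one admissible curve from $u$ to a given point.
- **(G3)** For all $x_0,\dots,x_k\in X$ there is a continuous map $\pi$ from the standard $k$-simplex to $X$ that sends the face with vertex set $I$ into every convex set containing $\{x_i:i\in I\}$, for each $I$.
- **(G4)** Either (3) holds for all points and all geodesics, or the reverse inequality holds for all points and all geodesics.

Condition (G1) is modelled on the convexity assumption of [1, Chapter 4], and (G3) on the abstract convexity of [13]. Since pieces of geodesics are geodesics, a convex function composed with a geodesic is convex on $[0,1]$.

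Let $\mathcal P_2(\mathbb R^n)$ be the space of probability measures with finite second moment, with the quadratic Wasserstein distance $W_2$. Write $[z]$ for the Dirac mass at $z$. A coupling $(Z_0,Z_1)$ of two measures $x,y$ induces the curve
$$\tau\mapsto\operatorname{law}\big((1-\tau)Z_0+\tau Z_1\big).$$
If $b\in\mathcal P_2(\mathbb R^n)$ is absolutely continuous and $T_0,T_1$ are the optimal maps from $b$ to $x,y$, the coupling $(T_0,T_1)_\#b$ induces the *generalized geodesic with base $b$*.

We declare admissible all geodesics, all these generalized geodesics, and all pointwise $W_2$-limits of sequences of such generalized geodesics with fixed endpoints. For closed sets and lower semicontinuous functions, convexity along the limit curves follows from convexity along the generalized geodesics.

**Lemma 1.** *The following spaces are admissible.*

(i) *Every Hadamard space, in particular every Hilbert space, with its geodesics and any anchor.*

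(ii) *$\mathcal P_2(\mathbb R^n)$, with the curves just described and $u=[0]$.*

*Proof.* (i) In a Hadamard space geodesics are unique, depend continuously on their endpoints, and satisfy (3) for all $s$ [2, Chapter 1]. This gives (G1), (G2) and (G4). For (G3), define $\pi$ inductively, joining each value of the map for $x_0,\dots,x_{k-1}$ to $x_k$ by the geodesic.

(ii) The space is complete, its geodesics are the curves induced by optimal couplings, and they satisfy the reverse of (3) [1, Proposition 7.1.5, Theorems 7.2.2 and 7.3.2]. This gives (G4) and the first part of (G1).

For square integrable random vectors and $Z_\tau=(1-\tau)Z_0+\tau Z_1$,
$$\mathbb E|Z-Z_\tau|^2=(1-\tau)\mathbb E|Z-Z_0|^2+\tau\mathbb E|Z-Z_1|^2-\tau(1-\tau)\mathbb E|Z_0-Z_1|^2 .$$
Hence a generalized geodesic with base $b$ satisfies (3) with $s=b$, and every curve induced by a coupling satisfies (3) with $s=[0]$. The latter inequality passes to limits. The coupling of $[0]$ with a given measure is unique, so (G2) holds.

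Given $s,x,y$, take absolutely continuous measures $b_j\to s$. The couplings of $x$ and $y$ form a tight family with a common second moment, hence a compact subset of $\mathcal P_2(\mathbb R^{2n})$. A subsequence of the generalized geodesics with bases $b_j$ therefore converges pointwise, and its limit satisfies (3) for $s$. This completes (G1).

Finally, let $T_i$ be the optimal map from the standard Gaussian measure $b$ to $x_i$, and put $\pi(\alpha)=(\sum_i\alpha_iT_i)_\#b$. This map is continuous. By Brenier's theorem, the optimal maps from $b$ are exactly the gradients of convex functions that lie in $L^2(b)$ [1, Section 6.2]. So each $\sum_i\alpha_iT_i$ is optimal, and $\pi$ sends segments to generalized geodesics. Induction on the dimension of the face gives (G3). ∎

From now on $X$ is admissible. The first part of the next lemma is the standard proximal inequality; compare [1, Theorem 4.1.2].

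**Lemma 2.** (i) *Let $K$ be nonempty, closed and convex, let $h:K\to\mathbb R$ be convex and lower semicontinuous, and let $s\in X$. Then $h+\frac12d(\cdot,s)^2$ has a unique minimizer $v$ on $K$, and*
$$2h(v)+d(v,s)^2+d(x,v)^2\le2h(x)+d(x,s)^2\quad\text{for all }x\in K.\tag{4}$$
*In particular, $K$ has a unique point $P_K(u)$ nearest to $u$.*

(ii) *A family of closed convex subsets of a bounded set has a common point if every finite subfamily has one.*

*Proof.* (i) Fix $x_0\in K$ and $\eta>0$ such that $h\ge h(x_0)-1$ within distance $\eta$ of $x_0$. Convexity along geodesics gives $h(x)\ge h(x_0)-1-d(x,x_0)/\eta$ on $K$. So $f=h+\frac12d(\cdot,s)^2$ is bounded below. By (G1), any $x,y\in K$ are joined by a curve $\chi$ in $K$ with
$$f(\chi(\tau))\le(1-\tau)f(x)+\tau f(y)-\tfrac12\tau(1-\tau)d(x,y)^2 .$$
Taking $\tau=\frac12$ shows that minimizing sequences are Cauchy, so a minimizer $v$ exists. Starting the curve at $v$, dividing by $\tau$ and letting $\tau\downarrow0$ gives (4), and hence uniqueness.

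(ii) For a finite subfamily $J$, let $p_J$ be the point of its intersection nearest to $u$. For $J\subset J'$, (4) gives
$$d(p_J,p_{J'})^2\le d(u,p_{J'})^2-d(u,p_J)^2.$$
The numbers $d(u,p_J)$ are bounded and increase with $J$. Thus $(p_J)$ is a Cauchy net, and its limit belongs to every set of the family. ∎

**Lemma 3** ([17]). *Let $F_0,\dots,F_k$ be closed subsets of the standard $k$-simplex. If for every $I$ the face with vertex set $I$ lies in $\bigcup_{i\in I}F_i$, then $\bigcap_iF_i\neq\emptyset$.*

**Lemma 4** ([20]). *Suppose that $0\le\rho_{m+1}\le\omega_m\rho_m+\sigma_m$, where $\omega_m\ge1$, $\sigma_m\ge0$, $\sum(\omega_m-1)<\infty$ and $\sum\sigma_m<\infty$. Then $\{\rho_m\}$ has a finite limit.*

## 3 Algorithm and convergence analysis

Let $\mathscr S\subset Y$ be nonempty closed convex subsets of $X$, and let $B:X\times Y\to\mathbb R$. The main cases are $Y=X$ and $Y=\mathscr S$. We assume the following.

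- **(C1)** For $v,t\in\mathscr S$, $B(v,t)\ge0$ implies $B(t,v)\le0$.
- **(C2)** For every bounded set $D\subset X$ there is $L>0$ such that
$$B(v,w)\le B(v,t)+B(t,w)+L\big(d(v,t)^2+d(t,w)^2\big)$$
for all $v\in D$, $t\in D\cap\mathscr S$ and $w\in D\cap Y$.
- **(C3)** For every $v\in X$, $B(v,\cdot)$ is convex and lower semicontinuous on $Y$.
- **(C4)** If $q_m\in\mathscr S$ and $d(q_m,q)\to0$, then $\limsup_m B(q_m,q)\le0$.
- **(C5)** The parameters $\varepsilon_m\ge0$, $\sigma_m\ge0$ and $\omega_m\ge1$ satisfy $\sum_m(\varepsilon_m+\sigma_m+\omega_m-1)<\infty$.

**Remark 1.** Taking $v=t=w$ in (C2) and using (C1) gives $B(v,v)=0$ on $\mathscr S$. We also use (C1) in the equivalent form
$$B(v,t)>0\ \Longrightarrow\ B(t,v)<0\qquad(v,t\in\mathscr S).$$
In [25] the counterparts of (C2) and (C3) are displayed for points of $\mathscr S$. They are applied there to $s_m$ and $v_{m+1}$, which may lie outside $\mathscr S$, so we have stated them in the form in which they are used.

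---

**Algorithm 1**

**Initialization.** Choose $\rho_1>0$, $\zeta\in(0,1)$ and $\mu\in\big(0,\frac2{1+\zeta}\big)$. Set $v_1=u$, $a_1=0$ and $A_0=1$.

**Step 1.** Choose any $w_m\in X$ with $d(w_m,v_m)\le\varepsilon_m$. Put
$$\ell_m=\sqrt{\max\{a_m-\varepsilon_m,0\}},\qquad \delta_m=\begin{cases}1-\ell_m/d(u,w_m)&\text{if }d(u,w_m)>\ell_m,\\0&\text{otherwise.}\end{cases}$$
Let $s_m=\chi(1-\delta_m)$, where $\chi$ is the geodesic from $u$ to $w_m$.

**Step 2.** Compute
$$t_m=\arg\min_{t\in\mathscr S}\big\{\rho_mB(s_m,t)+\tfrac12d(t,s_m)^2\big\}.$$

**Step 3.** Choose a closed convex set $\mathscr T_m$ with $\mathscr S\subset\mathscr T_m\subset Y$ on which $t_m$ still minimizes the function in Step 2. The choice $\mathscr T_m=\mathscr S$ is always allowed. Compute
$$v_{m+1}=\arg\min_{t\in\mathscr T_m}\big\{\mu\rho_mB(t_m,t)+\tfrac12d(t,s_m)^2\big\}.$$

**Step 4.** Put
$$\begin{aligned}e_m&=d(s_m,t_m)^2+d(t_m,v_{m+1})^2,\\ M_m&=B(s_m,v_{m+1})-B(s_m,t_m)-B(t_m,v_{m+1}),\\ G_m&=(1-\mu)\,d(s_m,v_{m+1})^2+\mu e_m-2\mu\rho_mM_m,\end{aligned}$$
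and update
$$A_m=(1+\varepsilon_m)A_{m-1},\qquad a_{m+1}=a_m-\varepsilon_m+G_m/A_m,$$
$$\rho_{m+1}=\begin{cases}\min\big\{\frac{\zeta e_m}{2M_m},\ \omega_m\rho_m+\sigma_m\big\}&\text{if }M_m>0,\\ \omega_m\rho_m+\sigma_m&\text{otherwise.}\end{cases}\tag{5}$$

---

**Remark 2.** The minimizers exist by Lemma 2. Since $e_m=0$ forces $M_m=0$, all $\rho_m$ are positive. Rule (5) and the range of $\mu$ are those of [25]. The point $w_m$ plays the role of the inertial point. Step 1 pulls it back to the ball of radius $\ell_m$ about $u$, so that $d(u,s_m)\le\ell_m$.

We begin with two one-step estimates. The second is a metric version of the computation in [25, Lemma 5].

**Lemma 5.** *For all $m$ and all $y\in\mathscr S$,*
$$d(s_m,y)^2\le(1-\delta_m)\,d(w_m,y)^2+\delta_m\big(d(u,y)^2-\ell_m^2\big),\tag{6}$$
$$d(v_{m+1},y)^2\le d(s_m,y)^2+2\mu\rho_mB(t_m,y)-G_m.\tag{7}$$

*Proof.* By (G1) and the uniqueness in (G2), the geodesic from $u$ to $w_m$ satisfies (3) with $s=y$. If $\delta_m>0$, then $(1-\delta_m)d(u,w_m)^2=\ell_m\,d(u,w_m)\ge\ell_m^2$. This proves (6).

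Apply (4) on $\mathscr T_m$ to Step 2 with $x=v_{m+1}$, and to Step 3 with $x=y$:
$$2\rho_m\big(M_m+B(t_m,v_{m+1})\big)\ge e_m-d(s_m,v_{m+1})^2,$$
$$d(v_{m+1},y)^2\le d(s_m,y)^2-d(s_m,v_{m+1})^2+2\mu\rho_m\big(B(t_m,y)-B(t_m,v_{m+1})\big).$$
Eliminating $B(t_m,v_{m+1})$ gives (7). ∎

**Lemma 6.** *For every $r\in EQ(B,\mathscr S)$ and every $m\geq 1$,*
$$d(v_m,r)^2\le A_{m-1}\big(d(u,r)^2-a_m\big).\tag{8}$$
*In particular, $a_m\le d(u,r)^2$ and $\ell_m\le d(u,r)$.*

*Proof.* Equality holds for $m=1$. Assume (8) and put $Q=d(u,r)^2-a_m+\varepsilon_m\ge0$. Since $(x+\varepsilon)^2\le(1+\varepsilon)(x^2+\varepsilon)$ and $A_{m-1}\ge1$, we have $d(w_m,r)^2\le A_mQ$. Also $d(u,r)^2-\ell_m^2\le Q\le A_mQ$. So (6) gives $d(s_m,r)^2\le A_mQ$.

By (C1), $B(t_m,r)\le0$. Hence (7) gives
$$d(v_{m+1},r)^2\le A_mQ-G_m=A_m\big(d(u,r)^2-a_{m+1}\big).\qquad∎$$

**Lemma 7.** *Suppose that $\sup_ma_m<\infty$. Then the following hold.*

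(i) *The sequences $\{s_m\},\{t_m\},\{v_m\}$ are bounded, $\rho_m$ tends to a positive limit, $\sum e_m<\infty$, and $G_m\ge0$ for large $m$.*

(ii) *The limit $\ell_*=\lim\ell_m$ exists and $\limsup d(u,t_m)\le\ell_*$.*

(iii) *There is a sequence $\eta_k\to0$ with the following property.*

**(F)** *For each $\ell'<\ell_*$ there is $k_0$ such that*
$$d(t_j,y)\le d(t_k,y)+\eta_k$$
*whenever $j\ge k\ge k_0$, $y\in\mathscr S$, $d(u,y)\le\ell'$, and $B(t_i,y)\le0$ for all $k<i<j$.*

*Proof.* The sequence $\{s_m\}$ is bounded because $d(u,s_m)\le\ell_m$. By Lemma 4, $\{\rho_m\}$ converges. Below, $C$ denotes constants independent of $m$.

Fix $x_0\in\mathscr S$. By (C4) there is $\beta>0$ such that $B(x,x_0)\le1$ for $x\in\mathscr S$ with $d(x,x_0)\le\beta$. Suppose $d(t_m,x_0)>\beta$, and let $x$ lie on a geodesic from $x_0$ to $t_m$, at distance $\beta$ from $x_0$. Condition (C2) for the triple $(s_m,x,x_0)$ gives $B(s_m,x)-B(s_m,x_0)\ge-C$. By convexity,
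$$B(s_m,t_m)-B(s_m,x_0)\ge-C\,d(t_m,x_0).$$
Comparing $t_m$ with $x_0$ in Step 2 yields $d(t_m,s_m)^2\le C+C\,d(t_m,x_0)$. So $\{t_m\}$ is bounded.

Suppose next that $d(t_m,v_{m+1})>1$, and let $x\in\mathscr T_m$ lie on a geodesic from $t_m$ to $v_{m+1}$, at distance $1$ from $t_m$. The minimality of $t_m$ on $\mathscr T_m$ gives $\rho_m(B(s_m,x)-B(s_m,t_m))\ge-C$. Then (C2) gives $\rho_mB(t_m,x)\ge-C$, and convexity gives
$$\rho_mB(t_m,v_{m+1})\ge-C\,d(t_m,v_{m+1}).$$
Comparing $v_{m+1}$ with $t_m$ in Step 3 yields $d(v_{m+1},s_m)^2\le C+C\,d(t_m,v_{m+1})$. So $\{v_m\}$ is bounded.

Now (C2) provides $L$ with $M_m\le Le_m$ for all $m$. By (5), $\rho_m\ge\min\{\rho_1,\zeta/(2L)\}$, so $\rho_m/\rho_{m+1}\to1$. Using $2\rho_{m+1}M_m\le\zeta e_m$ and $d(s_m,v_{m+1})^2\le2e_m$, we obtain
$$G_m\ge\Big(\min\{\mu,2-\mu\}-\mu\zeta\frac{\rho_m}{\rho_{m+1}}\Big)e_m .$$
The bracket has a positive limit. Moreover, $1\le A_m\le\prod_i(1+\varepsilon_i)<\infty$ and
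$$\sum_{i\le m}G_i/A_i=a_{m+1}+\sum_{i\le m}\varepsilon_i\le C .$$
Hence $\sum e_m<\infty$ and $\{a_m\}$ converges. This proves (i) and (ii).

For (iii), choose $k_0$ such that $\ell_i\ge\ell'$ and $G_i\ge0$ for $i\ge k_0$. For $y$ as in (F), inequality (6) gives
$$d(s_{i+1},y)\le d(w_{i+1},y)\le d(v_{i+1},y)+\varepsilon_{i+1}\qquad(i\ge k).$$
Inequality (7) gives $d(v_{i+1},y)\le d(s_i,y)$ for $k<i<j$. Also $d(v_{k+1},t_k)\le\sqrt{e_k}$ and $d(t_j,s_j)\le\sqrt{e_j}$. So (F) holds with
$$\eta_k=2\sup_{i\ge k}\sqrt{e_i}+\sum_{i>k}\varepsilon_i.\qquad∎$$

The next lemma produces comparison points. They solve Tikhonov regularizations of (1), which were studied for pseudomonotone problems in linear spaces in [14]. The existence argument is the classical one of Fan and Minty; compare [5].

**Lemma 8.** (i) *The set $EQ(B,\mathscr S)$ is closed and convex.*

(ii) *Let $\ell>d(u,\mathscr S)$, and suppose that no solution $r$ satisfies $d(u,r)\le\ell$. Then there are $y\in\mathscr S$ and $\lambda>0$ such that $d(u,y)=\ell$ and*
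$$B(y,x)\ge\lambda\big(d(x,y)^2+\ell^2-d(u,x)^2\big)\quad\text{for all }x\in\mathscr S.\tag{9}$$

*Proof.* Let $K\subset\mathscr S$ be convex, and let $y\in K$ satisfy $B(x,y)\le0$ for all $x\in K$. For a geodesic $\chi$ from $y$ to $x\in K$, conditions (C2) and (C3) give
$$0=B(y,y)\le B(y,\chi(\tau))+B(\chi(\tau),y)+2L\tau^2d(x,y)^2\le\tau B(y,x)+2L\tau^2d(x,y)^2 .$$
Hence $B(y,x)\ge0$ for all $x\in K$. With $K=\mathscr S$ and (C1), this shows that
$$EQ(B,\mathscr S)=\bigcap_{x\in\mathscr S}\{y\in\mathscr S:B(x,y)\le0\},$$
which proves (i).

For (ii), let $K=\{x\in\mathscr S:d(u,x)\le\ell\}$, which is convex by (G2). Given $x_0,\dots,x_k\in K$, take $\pi$ from (G3). Its values lie in $K$, and the sets $F_i=\{\alpha:B(x_i,\pi(\alpha))\le0\}$ are closed.

Suppose that a point $\alpha$ of the face with vertex set $I$ belongs to no $F_i$ with $i\in I$, and put $z=\pi(\alpha)$. By (C1), the convex set $\{x\in\mathscr S:B(z,x)<0\}$ contains $x_i$ for every $i\in I$. It therefore contains $z$, contrary to $B(z,z)=0$. So Lemma 3 applies, and the closed convex sets $\{y\in K:B(x,y)\le0\}$, $x\in K$, have the finite intersection property. By Lemma 2(ii) they have a common point $y$. By the first paragraph, $B(y,\cdot)\ge0$ on $K$.

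The set
$$\{(\xi_1,\xi_2)\in\mathbb R^2:\ d(u,x)^2-\ell^2\le\xi_1\text{ and }B(y,x)\le\xi_2\text{ for some }x\in\mathscr S\}$$
is convex by (G2) and (C3), and it misses the open negative quadrant. Separate the two sets by a line. Since $\ell>d(u,\mathscr S)$, the coefficient of $\xi_2$ cannot vanish. So there is $\lambda\ge0$ with
$$B(y,x)+\lambda\big(d(u,x)^2-\ell^2\big)\ge0\quad\text{for all }x\in\mathscr S .$$
As $y$ is not a solution, $\lambda>0$. Taking $x=y$ gives $d(u,y)=\ell$. Now apply the last inequality at $\chi(\tau)$, where $\chi$ is a geodesic from $y$ to $x$. By (G2) and (C3),
$$0\le\tau B(y,x)+\lambda\tau\big(d(u,x)^2-\ell^2-(1-\tau)d(x,y)^2\big).$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives (9). ∎

In a Hilbert space, a sequence that is Fejér monotone with respect to a set with nonempty interior converges strongly [4, Chapter 5]. The proof of the next lemma is guided by this fact. Since geodesics may branch, we propagate convergence along geodesics, from a comparison point to the sequence itself.

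**Lemma 9.** *Let $\{t_m\}\subset\mathscr S$ and $\ell_*\in[0,\infty)$. Suppose that $\limsup d(u,t_m)\le\ell_*$, that no solution $r$ satisfies $d(u,r)<\ell_*$, and that* (F) *holds with some $\eta_k\to0$. Then $\{t_m\}$ converges.*

*Proof.* Clearly $\ell_*\ge d(u,\mathscr S)$. If equality holds, (4) gives $d(t_m,P_{\mathscr S}(u))^2\le d(u,t_m)^2-\ell_*^2\to0$.

Otherwise fix $\ell$ with $d(u,\mathscr S)<\ell<\ell_*$, and take $y,\lambda$ from Lemma 8. We show that either $\{t_m\}$ converges or
$$\limsup_{m\to\infty}d(t_m,y)^2\le\ell_*^2-\ell^2.\tag{10}$$
This suffices. Indeed, (10) gives $\limsup_{j,k}d(t_j,t_k)\le2(\ell_*^2-\ell^2)^{1/2}$, and if this holds for every such $\ell$, then $\{t_m\}$ is Cauchy.

*Step 1: reduction.* Let $I=\{m:B(t_m,y)>0\}$. For $k\in I$ we have $B(y,t_k)<0$, so (9) gives $d(t_k,y)^2<d(u,t_k)^2-\ell^2$. If $I$ is infinite, apply (F) to each large $j$, with $k$ the largest element of $I$ not exceeding $j$. This gives (10).

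If $I$ is finite, (F) gives $\limsup_jd(t_j,y)\le d(t_k,y)+\eta_k$ for all large $k$. Hence $R_m:=d(t_m,y)$ has a limit $R$. It remains to prove convergence when $R^2>\ell_*^2-\ell^2$.

Let $\chi_m$ be a geodesic from $y$ to $t_m$; it lies in $\mathscr S$. Put
$$\psi(x)=d(x,y)^2+\ell^2-d(u,x)^2,\qquad c_0=\tfrac12(R^2+\ell^2-\ell_*^2)>0.$$
By (G2), for all large $m$ and all $\tau\in[0,1]$,
$$\psi(\chi_m(\tau))\ge\tau\big(R_m^2+\ell^2-d(u,t_m)^2\big)\ge c_0\tau.\tag{11}$$

Let $\Theta$ be the set of $\tau\in[0,1]$ for which $\{\chi_m(\tau)\}$ converges. It contains $0$, and it is closed because the $\chi_m$ have a common Lipschitz constant and $X$ is complete. Let $\theta=\max\Theta$. We must show that $\theta=1$. Suppose that $\theta<1$, and put $p=\lim\chi_m(\theta)\in\mathscr S$.

*Step 2: the function $B(p,\cdot)$ increases uniformly along the geodesics beyond $\theta$.* The functions $f_m(\tau)=B(p,\chi_m(\tau))$ are convex and $f_m(0)=B(p,y)$. We claim that for some $c>0$ and all large $m$,
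$$f_m(\tau)\ge f_m(0)+c\tau\quad\text{for all }\tau\in(\theta,1].\tag{12}$$

If $\theta=0$, then $p=y$, and (9) and (11) give (12) with $c=\lambda c_0$.

If $\theta>0$, then $B(y,p)\ge\lambda\psi(p)\ge\lambda c_0\theta>0$, so $B(p,y)<0$. Lower semicontinuity gives $\liminf f_m(\theta)\ge B(p,p)=0$. Thus the difference quotient of $f_m$ on $[0,\theta]$ is eventually at least $c=|B(p,y)|/(2\theta)$, and (12) follows by convexity.

*Step 3: points beyond $\theta$ to which* (F) *applies.* Let $L$ be the constant in (C2) for a bounded set containing $p$ and all the curves $\chi_m$. Choose $h>0$ with
$$\theta+2h<1,\qquad10LR^2h^2<ch/2,$$
and put $\tau=\theta+h$, $\tau'=\theta+2h$ and $z_k=\chi_k(\tau)$. By (12) and convexity, $f_j(\tau')-f_j(\tau)\ge ch$ for large $j$.

By (12), the sequence $\{f_j(\tau)\}$ is bounded below. Choosing an approximate minimizer in each tail, we find an infinite set $N$ of indices $k$ such that
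$$f_k(\tau)\le f_j(\tau)+ch/2\quad\text{for all }j\ge k .$$
Since $\chi_m(\theta)\to p$, we have
$$\limsup_kd(p,z_k)\le hR,\qquad\limsup_{j,k}d(z_k,\chi_j(\tau'))\le3hR .$$
For all large $k\in N$ and all $j\ge k$, condition (C2) for the triple $(p,z_k,\chi_j(\tau'))$ therefore gives
$$B(z_k,\chi_j(\tau'))\ge f_j(\tau')-f_k(\tau)-L\big(d(p,z_k)^2+d(z_k,\chi_j(\tau'))^2\big)>0 .$$

On the other hand, $B(y,z_k)\ge0$ by (9) and (11), so $B(z_k,y)\le0$. Convexity of $B(z_k,\cdot)$ along $\chi_j$ now forces $B(z_k,t_j)>0$. By (C1), $B(t_j,z_k)\le0$ for all $j\ge k$.

By (G2), $\limsup_kd(u,z_k)^2\le(1-\tau)\ell^2+\tau\ell_*^2<\ell_*^2$. So (F) applies to the points $z_k$ with one fixed $\ell'<\ell_*$. For all large $k\in N$ it gives
$$d(t_j,z_k)\le(1-\tau)R_k+\eta_k\quad\text{for all }j\ge k.\tag{13}$$

*Step 4: curvature.* Under the first alternative in (G4), apply (3) to $\chi_j$ with $s=z_k$. By (13),
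$$d(z_k,\chi_j(\tau))^2\le(1-\tau)\tau^2R_k^2+\tau\big((1-\tau)R_k+\eta_k\big)^2-\tau(1-\tau)R_j^2 .$$
Under the second alternative, apply the reverse of (3) to $\chi_k$ with $s=t_j$. By (13),
$$\tau\,d(t_j,t_k)^2\le\big((1-\tau)R_k+\eta_k\big)^2-(1-\tau)R_j^2+\tau(1-\tau)R_k^2 .$$
Both right-hand sides tend to $0$ as $k\to\infty$ in $N$, uniformly in $j\ge k$. So $\{\chi_j(\tau)\}$ is Cauchy in the first case, and $\{t_j\}$ is Cauchy in the second. Thus $\tau\in\Theta$ or $1\in\Theta$. Either contradicts the maximality of $\theta$. ∎

**Theorem 1.** *Let $X$ be an admissible space, for example a Hadamard space with any anchor or $\mathcal P_2(\mathbb R^n)$ with anchor $[0]$. Assume* (C1)–(C5) *and run Algorithm 1. Then $EQ(B,\mathscr S)\ne\emptyset$ if and only if $\sup_ma_m<\infty$. In that case $\{v_m\}$, $\{s_m\}$ and $\{t_m\}$ converge in the metric $d$ to*
$$r=P_{EQ(B,\mathscr S)}(u).$$
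*Moreover, $\ell_m\le d(u,r)$ for all $m$, $\ell_m\to d(u,r)$, and $\sum e_m<\infty$. In particular, $\min_{m\le k}e_m=o(1/k)$.*

*Proof.* If a solution exists, then $\sup a_m<\infty$ by Lemma 6.

Conversely, suppose that $\sup a_m<\infty$, and let $\ell_*$ be as in Lemma 7. By Lemma 6, every solution, if there is one, is at distance at least $\ell_*$ from $u$. Lemmas 7 and 9 show that $t_m$ converges to some $q\in\mathscr S$ with $d(u,q)\le\ell_*$. Since $e_m\to0$, also $s_m\to q$ and $v_m\to q$.

Since $G_m\ge0$ eventually and $\lim\rho_m>0$, inequality (7) gives $\liminf_mB(t_m,y)\ge0$ for every $y\in\mathscr S$. Let $x\in\mathscr S$ and let $\chi$ be a geodesic from $q$ to $x$. By (C2), with $L$ independent of $m$ and $\tau$,
$$B(t_m,\chi(\tau))\le B(t_m,q)+B(q,\chi(\tau))+L\big(d(t_m,q)^2+\tau^2d(q,x)^2\big).$$
Letting $m\to\infty$ and using (C4) and (C3), we get
$$0\le\tau B(q,x)+L\tau^2d(q,x)^2.$$
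Dividing by $\tau$ and letting $\tau\downarrow0$ gives $B(q,x)\ge0$.

Thus $q$ is a solution, and
$$d(u,q)\le\ell_*\le d\big(u,EQ(B,\mathscr S)\big).$$
By Lemmas 8(i) and 2(i), $q=P_{EQ(B,\mathscr S)}(u)$ and $\ell_*=d(u,q)$. The remaining assertions follow from Lemmas 6 and 7. ∎

## 4 Application to variational inequalities and nonatomic games

We first return to the setting of [25]. Let $X=Y=\mathscr H$ and $u=0$. Take
$$w_m=v_m+\gamma_m(v_m-v_{m-1}),\qquad|\gamma_m|\,\|v_m-v_{m-1}\|\le\varepsilon_m,$$
with $v_0$ arbitrary. By (C3), the finite convex function $B(s_m,\cdot)$ is continuous. So it has a subgradient $g_m$ at $t_m$ such that $s_m-\rho_mg_m-t_m$ is normal to $\mathscr S$ at $t_m$. The set
$$\mathscr T_m=\{t\in\mathscr H:\langle s_m-\rho_mg_m-t_m,\,t-t_m\rangle\le0\}$$
meets the requirements of Step 3. With these choices, Algorithm 1 is scheme (2) with $\delta_m$ given by Step 1.

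**Corollary 1.** *Let $B:\mathscr H\times\mathscr H\to\mathbb R$. If* (C1)–(C3) *and* (C5) *hold and $EQ(B,\mathscr S)\neq\emptyset$, then this iteration converges in norm to the minimum-norm solution.*

*Proof.* We check that (C4) is automatic. Let $q\in\mathscr S$ and choose $\beta>0$ such that $B(q,\cdot)\le1$ on the closed ball of radius $\beta$ about $q$. For $v\in\mathscr S$ with $0<\|v-q\|\le\beta$, put $z=q+\beta(q-v)/\|q-v\|$. Convexity on the segment $[v,z]$, the identity $B(v,v)=0$ and (C2) give
$$\frac{B(v,q)}{\|q-v\|}\le\frac{B(v,z)-B(v,q)}{\beta}\le\frac{1+2L\beta^2}{\beta}.$$
So (C4) holds, and Theorem 1 applies. ∎

The corollary covers every solvable variational inequality, $B(v,t)=\langle\Psi(v),t-v\rangle$, in which $\Psi:\mathscr H\to\mathscr H$ is Lipschitz on bounded sets and pseudomonotone on $\mathscr S$. Steps 2 and 3 become
$$t_m=P_{\mathscr S}(s_m-\rho_m\Psi(s_m)),\qquad v_{m+1}=P_{\mathscr T_m}(s_m-\mu\rho_m\Psi(t_m)).$$

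Next consider a game with a continuum of identical players, in the spirit of [6, 18]. A player choosing $z\in\mathbb R^n$ pays $c(z,v)$ when the actions of the population have distribution $v$. Let $\mathscr S\subset\mathcal P_2(\mathbb R^n)$ be nonempty, closed and convex, and let $g:\mathscr S\to\mathbb R$ be a convex lower semicontinuous congestion functional. Convexity is meant as in Section 2. Set $g=0$ outside $\mathscr S$, which does not affect the iterates, and define
$$B(v,t)=\int c(z,v)\,d(t-v)(z)+g(t)-g(v),\qquad v\in\mathcal P_2(\mathbb R^n),\ t\in\mathscr S.\tag{14}$$

**Corollary 2.** *Assume* (C5) *and the following.*

(a) *For each $v$, the function $c(\cdot,v)$ is convex and $|c(z,v)|\le C_v(1+|z|^2)$.*

(b) *For each bounded $D\subset\mathcal P_2(\mathbb R^n)$ there is $L$ such that $c(\cdot,v)-c(\cdot,t)$ is Lipschitz with constant $L\,W_2(v,t)$ for all $v,t\in D$.*

(c) *The bifunction* (14) *is pseudomonotone on $\mathscr S$, and $EQ(B,\mathscr S)\ne\emptyset$.*

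*Then Algorithm 1, with $u=[0]$ and $\mathscr T_m=\mathscr S$, converges in $W_2$ to the equilibrium with the smallest second moment.*

*Proof.* Take $Y=\mathscr S$. By (a), the map $t\mapsto\int c(\cdot,v)\,dt$ is $W_2$-continuous and convex along every curve induced by a coupling. This gives (C3). By (b), on bounded sets,
$$B(v,w)-B(v,t)-B(t,w)=\int\big(c(\cdot,v)-c(\cdot,t)\big)\,d(w-t)\le L\,W_2(v,t)\,W_2(t,w),$$
which gives (C2). For $v\in\mathscr S$ near $q\in\mathscr S$,
$$B(v,q)\le\int c(\cdot,q)\,d(q-v)+L\,W_2(v,q)^2+g(q)-g(v),$$
so (C4) follows from the lower semicontinuity of $g$. Apply Theorem 1, noting that $W_2([0],v)^2$ is the second moment of $v$. ∎

Here Step 1 is a dilation: $s_m$ is the image of $w_m$ under $z\mapsto(1-\delta_m)z$. Pseudomonotonicity holds in particular under the Lasry–Lions condition $\int(c(\cdot,v)-c(\cdot,t))\,d(v-t)\ge0$.

One may take for $\mathscr S$ the measures with density at most $1$, and $g(t)=\alpha\int t(z)^2\,dz$ with $\alpha\ge0$. Indeed, the functionals $\int t(z)^p\,dz$, $p>1$, are lower semicontinuous and convex along generalized geodesics with absolutely continuous base [1, Section 9.3, Proposition 9.3.9 and its proof]. This $\mathscr S$ is the set on which all of them are at most $1$.

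## 5 Illustrations

The following examples are analytic; we report no numerical experiments.

**Example 1.** Let $X$ be admissible, and consider three maps, each Lipschitz on bounded sets:

- a map $\varphi:X\to\mathbb R^k$ with convex components;
- a pseudomonotone map $\Psi:\mathbb R^k\to[0,\infty)^k$;
- a function $\kappa:X\to(0,\infty)$.

One may think of $\varphi$ as the consumption of $k$ resources and of $\Psi$ as their prices. Put
$$B(v,t)=\kappa(v)\,\big\langle\Psi(\varphi(v)),\,\varphi(t)-\varphi(v)\big\rangle .$$
Conditions (C1), (C3) and (C4) are immediate. Condition (C2) follows from
$$B(v,w)-B(v,t)-B(t,w)=\big\langle\kappa(v)\Psi(\varphi(v))-\kappa(t)\Psi(\varphi(t)),\ \varphi(w)-\varphi(t)\big\rangle .$$
So Theorem 1 applies on every nonempty closed convex set $\mathscr S$.

**Example 2.** Condition (W) and its analogues can fail within this family. Take $\mathscr S=X$, $k=1$, $\Psi\equiv1$, and one of the following settings, with $j\ge2$.

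- $X$ is a Hilbert space, $u=0$, the vectors $r,x_2,x_3,\dots$ are orthonormal, and $\varphi=\|\cdot-r\|$.
- $X$ is the metric tree formed by unit edges joining a centre $u$ to tips $r,x_2,x_3,\dots$, and $\varphi=d(\cdot,r)$.
- $X=\mathcal P_2(\mathbb R)$, $u=[0]$, $r=[1]$, $x_j=(1-j^{-2})[0]+j^{-2}[j]$, and $\varphi(v)=\int|z-1|\,dv(z)$.

In each case $d(u,x_j)=1$ and $\{x_j\}$ has no convergent subsequence. It converges to $u$ weakly, in the $\Delta$ sense, and narrowly, respectively. The function
$$\kappa(v)=\inf_{j\ge2}\big(j^{-1}+d(v,x_j)\big)$$
is positive and $1$-Lipschitz, with $\kappa(x_j)\le1/j$ and $\kappa(u)=1$. Therefore
$$\inf_{t\in X}B(x_j,t)=B(x_j,r)\to0,\qquad B(u,r)=-1 .$$
So the $x_j$ are approximate solutions whose weak limit is not a solution, and the cluster point argument behind (W) is unavailable. By Theorem 1, Algorithm 1 nevertheless converges to the unique solution $r$.

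## 6 Conclusions

Computing the anchoring parameter from the iterates extends the conclusion of [25, Theorem 1] to Hadamard spaces and to $\mathcal P_2(\mathbb R^n)$, still with two proximal steps per iteration. Weak upper semicontinuity is replaced by the metric condition (C4), and the Lipschitz-type condition is needed only on bounded sets. Pseudomonotonicity and convexity in the second variable remain as hypotheses, and the proximal steps are assumed exact. The bound $o(1/k)$ concerns the smallest squared residual; no rate is asserted for the distance to the solution.
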